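# The price of screening without the response in wavelet-based functional linear regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In wavelet-based functional linear regression, the $N$ coefficients of the predictor can be screened with or without the response. We determine how many coefficients an unsupervised rule must keep in order to match an oracle that sees the true slope and selects its best $k$ coefficients. For every design and every known centered Gaussian law of the slope, a fixed set of $O\{k\log(eN/k)\min(k,1/\rho)\}$ coefficients attains the oracle's mean approximation error within any prescribed factor above one. Here $\rho$ is the smallest $3k$-sparse eigenvalue of the correlation matrix. At the cost of one more logarithm, the result holds for the worst case over any ellipsoid, and with a constant loss in error over Besov balls with indices in $[2,\infty)$. Under a sparse eigenvalue condition of higher order, a forward algorithm attains a nearly linear bound for every log-concave law, down to any fixed error floor. The order $k\log(eN/k)$ is necessary for some well-conditioned designs. For some ill-conditioned designs, with $\log N$ an arbitrarily small power of $k$, the order $k^2\log N$ is necessary up to powers of $\log k$.

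**Keywords:** functional data analysis, screening strategies, best subset selection, nonlinear approximation, lossless expanders

## 1 Introduction

We consider the functional linear model

$$y_i=\int_0^1X_i(t)\eta(t)\,dt+\epsilon_i,\qquad i=1,\ldots,n, \tag{1}$$

with independent $N(0,\sigma^2)$ errors. Its minimax theory is usually developed for slopes $\eta$ in an ellipsoid; see Hall and Horowitz (2007) and Cai and Yuan (2012). A wavelet transform turns (1) into a high-dimensional regression (Zhao, Ogden, and Reiss, 2012), and most of the resulting variables are often discarded before fitting.

Zhao, Chen, and Ogden (2015) compared two kinds of rules for this step. Supervised rules, such as correlation screening (Fan and Lv, 2008) and stability selection (Meinshausen and Bühlmann, 2010), use the response. Unsupervised rules, such as screening by variance (Johnstone and Lu, 2009), do not. In their experiments the unsupervised rules did slightly better. This raises the question of how much any supervised rule could gain. Sure screening theorems, including recent ones (Sanyal and Prempeh, 2026), concern particular rules and do not answer it.

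We answer it by comparing a fixed set of coefficients with the strongest possible competitor, the best $k$ coefficients for the true slope. The fixed set may depend on the design and on the assumed law or class of the slope.

First, we show that supervision saves at most logarithmic factors in model size when small sets of coefficients are not nearly collinear. This holds on average over any centered Gaussian law and in the worst case over any ellipsoid. No upper eigenvalue bound, irrepresentable condition, or alignment between slope and predictor is needed.

Second, we show that the price over all designs is quadratic. About $k^2\log N$ coefficients always suffice, and for some ultra-high dimensional designs about that many are necessary, even over the unit ball of $L_2$.

The closest earlier results are of three types. In an orthonormal basis, nonlinear approximation of a Gaussian function gains little over linear approximation (Cohen and D'Ales, 1997). For general dictionaries, counting arguments bound the best $k$-term error from below by entropy numbers or widths of order about $k\log N$ (Kashin and Temlyakov, 1994; Temlyakov, 1998). The subspaces that attain these widths are spanned by principal components, which may involve all $N$ variables. Finally, column subset selection produces actual variables, but compares them with one fixed subspace or subset (Guruswami and Sinop, 2012; Altschuler et al., 2016). Combining the last two types of results handles Gaussian slopes with independent wavelet coefficients (Section 3.1). We know of no earlier comparison on general designs for correlated Gaussian slopes or for the worst case, and of no earlier quadratic separation.

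Section 2 formulates the problem and describes an algorithm. Section 3 gives the upper bounds and Section 4 the lower bounds. Section 5 discusses their scope. All proofs are in the appendix.

## 2 Methods

### 2.1 The model in the wavelet domain

After an orthonormal discrete wavelet transform, the sampled version of (1) is

$$y=Z\beta+\epsilon, \tag{2}$$

where $Z$ is $n\times N$ and $\beta$ contains the wavelet coefficients of $\eta$. We condition on $Z$.

Error is measured by $\|b\|_\Sigma^2=b^T\Sigma b$, where $\Sigma$ is any given positive semidefinite matrix with positive diagonal. The choice $\Sigma=n^{-1}Z^TZ$ gives in-sample prediction error. The population covariance gives prediction error for a new curve, and the identity gives integrated squared error.

Let $\rho_j\in[0,1]$ be the smallest eigenvalue among the principal submatrices, of order at most $j$, of the correlation matrix of $\Sigma$. Throughout, $1\le k\le N$ and

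$$L_k=\log(eN/k).$$

We write $|\cdot|$ for Euclidean norm or cardinality. The letter $C$ denotes universal constants, whose values may change from line to line.

### 2.2 Screening strategies

For $S\subset\{1,\ldots,N\}$, define

$$D(\beta,S)=\min_{\operatorname{supp}(b)\subset S}\|\beta-b\|_\Sigma^2,\qquad D_k(\beta)=\min_{|S|\le k}D(\beta,S).$$

Every procedure that returns at most $k$ nonzero coefficients has loss at least $D_k(\beta)$, however it uses $y$. An unsupervised rule must choose one set $T$ for all slopes. We compare $D(\beta,T)$ with $D_k(\beta)$ under one of the following assumptions.

(a1) $\beta$ is a centered Gaussian vector with any covariance matrix.

(a2) $\beta$ lies in the unit ball $\Theta$ of a norm $\|\cdot\|_\Theta$ with Gaussian type 2 constant $\tau$. That is, $E\|\sum_ig_ib_i\|_\Theta^2\le\tau^2\sum_i\|b_i\|_\Theta^2$ for all finite families of vectors $b_i$ and independent standard normal $g_i$.

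(a3) $\beta$ has a Gaussian law, in which case we put $\nu=1$, or a log-concave law, in which case we put $\nu=2$. The mean is arbitrary.

Every ellipsoid satisfies (a2) with $\tau=1$. For Besov sequence norms with $2\le p,q<\infty$, Minkowski's inequality and the Gaussian moment bound give $\tau^2\le\max(p,q)-1$. For Hölder sequence norms, $\tau^2\le C\log(eN)$. Assumption (a3) includes independent Laplace wavelet coefficients and the uniform law on any convex body.

### 2.3 Algorithm

Let $\Omega=E\beta\beta^T$. The following rule selects at most $K$ coefficients without using $y$.

1. Set $T=\emptyset$ and $G=\Sigma$.
2. Among the indices with $G_{hh}>0$, add to $T$ one that maximizes $(G\Omega G)_{hh}/G_{hh}$.
3. Replace $G$ by $G-Ge_he_h^TG/G_{hh}$, where $e_h$ is the $h$th coordinate vector.
4. Repeat steps 2 and 3 until $|T|=K$ or $G=0$.

At each stage $D(\beta,T)=\beta^TG\beta$, so the score in step 2 is the reduction in $ED(\beta,T)$. This is greedy column selection as in Altschuler et al. (2016). When $\Sigma$ is diagonal and $\Omega=I$, it is screening by variance.

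## 3 Theoretical properties

### 3.1 Gaussian slopes

**Theorem 1.** *Assume (a1) and let $0<\delta\le1$. There is a nonrandom set $T$ with*

$$|T|\le\frac C\delta\,kL_k\min\Big(k,\frac1{\rho_{3k}}\Big)\qquad\text{and}\qquad ED(\beta,T)\le(1+\delta)\,ED_k(\beta).$$

*The value $\rho_{3k}=0$ is allowed.*

The bound does not depend on how small the oracle error is relative to the signal. When $\rho_{3k}>0$, the proof shows that the oracle's coefficient vector is close to a linear function of $\beta$. Outside a fixed set of at most $2k$ coordinates, that linear function can then be sparsified by sampling.

If the coordinates of $\beta$ are independent, the factor $\min(k,1/\rho_{3k})$ can be dropped. Indeed, by (A.5) below, the best subspace of dimension $m=\lceil6kL_k\rceil$ has mean error at most $ED_k(\beta)$. Guruswami and Sinop (2012) show that some $K\ge m$ columns of any matrix have squared Frobenius error at most $(K+1)/(K+1-m)$ times the best rank-$m$ error. Apply this to $\Sigma^{1/2}\Omega^{1/2}$ with $\Omega$ diagonal. Theorem 5 shows that the factor cannot be dropped in general.

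### 3.2 Smoothness classes

**Theorem 2.** *Assume (a2), let $0<\delta\le1$, and let $r$ be the rank of $\Sigma$. There is a set $T$ with*

$$|T|\le\frac C{\delta^2}\,kL_k\log(2r)\min\Big(k,\frac1{\rho_{3k}}\Big)$$

*and*

$$\sup_{\beta\in\Theta}D(\beta,T)\le(1+\delta)\,\tau^2\sup_{\beta\in\Theta}D_k(\beta).$$

For in-sample prediction, $r\le n$. Some restriction on the class is needed. If $\Sigma=I$ and $\Theta$ is the unit $\ell_1$ ball, then $\sup_\Theta D_k\le1/k$, whereas every proper subset $T$ has worst-case error 1.

### 3.3 The forward algorithm

**Theorem 3.** *Assume (a3) and let $0<\delta,\varepsilon<1$. Suppose that $\rho_{K+k}\ge\rho>0$ and*

$$K\ge\frac C\rho\,kL_k^\nu\Big\{\log\frac1\varepsilon+\frac1\delta\Big\}.$$

*Then the set $T$ returned by the algorithm of Section 2.3 satisfies*

$$ED(\beta,T)\le(1+\delta)\max\big\{ED_k(\beta),\ \varepsilon E\|\beta\|_\Sigma^2\big\}.$$

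The classical guarantees for forward selection compare it with the best single set of size $k$ (Natarajan, 1995; Das and Kempe, 2011). In Theorem 3, the competing set changes with each realization of the slope.

### 3.4 Statistical risk

The risk of an estimator $\hat\beta$ in model (2) is $E\|\hat\beta-\beta\|_\Sigma^2$. Under (a1), we take $\beta$ independent of $\epsilon$ and average over both.

**Corollary 1.** *Let $\sigma>0$ and $0<\delta\le1$.*

*(i) Under (a1), there are a set $T$ of the size in Theorem 1, chosen without $y$, and a linear estimator supported on $T$ whose risk is at most $1+\delta$ times that of every estimator with at most $k$ nonzero coefficients.*

*(ii) Under (a1), for every estimator $\hat\beta$ and every $K\ge1$, some linear estimator supported on a fixed set of at most $K$ coefficients has risk at most*

$$E\|\hat\beta-\beta\|_\Sigma^2+\frac{C\log(eN)}K\,E\Big(\sum_h\Sigma_{hh}^{1/2}|\hat\beta_h|\Big)^2.$$

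*(iii) Under (a2), suppose an estimator with at most $k$ nonzero coefficients has maximal risk $R$ over $\Theta$. Then some estimator supported on the set $T$ of Theorem 2 has maximal risk at most $\{1+(1+\delta)\tau^2\}R$. If $\Sigma=n^{-1}Z^TZ$, least squares on $T$ has maximal risk at most $(1+\delta)\tau^2R+\sigma^2|T|/n$.*

Part (ii) needs no eigenvalue condition. It applies to every weighted LASSO, including those whose weights depend on the response.

## 4 Designs on which the response helps

### 4.1 A logarithmic gain

**Theorem 4.** *For all integers $k,d\ge1$ and $N=k2^d$, there are a matrix $\Sigma$ with $\rho_N\ge1/2$ and a law satisfying (a1) such that*

$$ED(\beta,T)\le1.1\,ED_k(\beta)\quad\text{implies}\quad|T|\ge\frac k4\log_2\frac Nk.$$

Thus Theorem 1 has the right order when $\rho_{3k}$ is bounded below and $\delta=0.1$.

### 4.2 A quadratic gain

**Theorem 5.** *Fix an integer $t\ge2$. There is $c_t>0$ such that, for infinitely many $k$, there are an integer $K$ and an $n\times N$ design $Z$ with*

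$$n\le Ck^8,\qquad\log N=k^{1/(t-1)+o(1)},\qquad K\ge c_t\frac{k^2\log N}{(\log k)^{3t-1}},$$

*for which $\Sigma=n^{-1}Z^TZ$ has the following properties.*

*(i) Every $\beta$ with $|\beta|\le1$ satisfies $\|\beta\|_\Sigma\le1+1/k$ and $D_k(\beta)\le k^{-2}$.*

*(ii) Every $T$ with $|T|\le K$ satisfies $\sup_{|\beta|\le1}D(\beta,T)\ge0.9$.*

*(iii) For one centered Gaussian law with $E|\beta|^2=1$, we have $ED_k(\beta)\le k^{-2}$, while $ED(\beta,T)\ge0.4$ whenever $|T|\le K$.*

Taking $t$ large shows that no bound of the form $k^{2-\varepsilon}(\log N)^{O(1)}$ with $\varepsilon>0$ can hold for all designs in Theorem 1 or Theorem 2. This remains true if the error may be inflated by any constant.

The separation also holds for estimators. On these designs, best subset regression with $k$ variables has risk at most $(k^{-1}+2\sigma)^2$ over the unit ball. Every estimator supported on a fixed set of $K$ variables has maximal risk at least $0.9$. By rescaling the columns, the unit ball can be replaced by any Sobolev ellipsoid in the wavelet basis.

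The construction uses a linear space that contains exponentially many sparse vectors, although each small set of coordinates supports only a low-dimensional part of it.

## 5 Discussion

Our results support the use of unsupervised screening for Gaussian slopes and ellipsoids. Unless small sets of coefficients are nearly collinear, no use of the response can reduce the required model size by more than logarithmic factors. With strong collinearity the reduction can be from about $k^2$ to $k$, and it cannot be larger, apart from logarithms.

The comparisons concern mean or maximal error, and the screening set depends on the assumed law or class. For one particular sparse slope, a supervised rule can do much better. We also do not claim that ranking marginal variances is optimal. The rule of Section 2.3 adjusts for the coefficients already chosen.

Theorems 1 and 2 are existence results, and the efficient guarantee of Theorem 3 needs a stronger eigenvalue condition. Lin, Mirrokni, and Woodruff (2026) study computational barriers involving condition numbers for a single response vector. The obstruction in Theorem 5 holds regardless of computation.

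We have not determined whether the factor $1/\rho_{3k}$ is sharp between the two extremes, or whether the factor $\log(2r)$ is necessary. It is also open whether the quadratic gap occurs with $N$ polynomial in $k$.

## References

Altschuler, J., Bhaskara, A., Fu, G., Mirrokni, V., Rostamizadeh, A., and Zadimoghaddam, M. (2016). Greedy column subset selection: new bounds and distributed algorithms. *Proceedings of the 33rd International Conference on Machine Learning*.

Ben-Sasson, E. and Sudan, M. (2006). Robust locally testable codes and products of codes. *Random Structures and Algorithms* **28** 387-402.

Borell, C. (1974). Convex measures on locally convex spaces. *Arkiv för Matematik* **12** 239-252.

Cai, T. T. and Yuan, M. (2012). Minimax and adaptive prediction for functional linear regression. *Journal of the American Statistical Association* **107** 1201-1216.

Cohen, A. and D'Ales, J.-P. (1997). Nonlinear approximation of random functions. *SIAM Journal on Applied Mathematics* **57** 518-540.

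Das, A. and Kempe, D. (2011). Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. *Proceedings of the 28th International Conference on Machine Learning*.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* **1** 317-366.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society Series B* **70** 849-911.

Guruswami, V. and Sinop, A. K. (2012). Optimal column-based low-rank matrix reconstruction. *Proceedings of the 23rd ACM-SIAM Symposium on Discrete Algorithms*.

Guruswami, V., Umans, C., and Vadhan, S. (2009). Unbalanced expanders and randomness extractors from Parvaresh-Vardy codes. *Journal of the ACM* **56** Article 20.

Hall, P. and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. *Annals of Statistics* **35** 70-91.

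Johnstone, I. M. and Lu, A. Y. (2009). On consistency and sparsity for principal components analysis in high dimensions. *Journal of the American Statistical Association* **104** 682-693.

Kashin, B. S. and Temlyakov, V. N. (1994). On best $m$-term approximations and the entropy of sets in the space $L^1$. *Mathematical Notes* **56** 1137-1157.

Khot, S. and Moshkovitz, D. (2013). NP-hardness of approximately solving linear equations over reals. *SIAM Journal on Computing* **42** 752-791.

Lin, H., Mirrokni, V., and Woodruff, D. P. (2026). The condition-number barrier in sparse least squares. arXiv:2608.02588.

Maurey, B. and Pisier, G. (1976). Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. *Studia Mathematica* **58** 45-90.

Meinshausen, N. and Bühlmann, P. (2010). Stability selection. *Journal of the Royal Statistical Society Series B* **72** 417-473.

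Natarajan, B. K. (1995). Sparse approximate solutions to linear systems. *SIAM Journal on Computing* **24** 227-234.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980-1981*, Exposé 5.

Sanyal, N. and Prempeh, P. N. (2026). Structured screen-and-select for ultra-high-dimensional variable selection. arXiv:2609.24945.

Sipser, M. and Spielman, D. A. (1996). Expander codes. *IEEE Transactions on Information Theory* **42** 1710-1722.

Temlyakov, V. N. (1998). Nonlinear Kolmogorov widths. *Mathematical Notes* **63** 785-795.

Zhao, Y., Chen, H., and Ogden, R. T. (2015). Wavelet-based weighted LASSO and screening approaches in functional linear regression. *Journal of Computational and Graphical Statistics* **24** 655-675.

Zhao, Y., Ogden, R. T., and Reiss, P. T. (2012). Wavelet-based LASSO in functional linear regression. *Journal of Computational and Graphical Statistics* **21** 600-617.

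## Appendix A Proof of Theorems

Put $x_h=\Sigma^{1/2}e_h/\Sigma_{hh}^{1/2}$ and $X=(x_1,\ldots,x_N)$. The $x_h$ are unit vectors, and $|Xc|^2\ge\rho_j|c|^2$ for every $j$-sparse $c$. Let $V_S$ be the span of $\{x_h:h\in S\}$, and let $R_S$ be the orthogonal projection onto $V_S^\perp$. With $f=\Sigma^{1/2}\beta$, we have $D(\beta,S)=|R_Sf|^2$.

For random $\beta$, write $f=Ag$, where $g$ is a linear function of $f$ with $Egg^T=I$. Then $ED(\beta,S)=\|R_SA\|_F^2$. Under (a1), $g$ is standard normal and we take $\nu=1$. Under (a1) or (a3), every unit vector $v$ satisfies

$$P(|v^Tg|>u)\le C\exp(-u^{2/\nu}/C),\qquad u>0. \tag{A.1}$$

For log-concave laws, this is Borell's (1974) inequality.

### Preliminary lemmas

**Lemma 1.** *(i) If $\gamma_1,\ldots,\gamma_N$ have the tails in (A.1), with any dependence, then $E\max_{|S|\le k}\sum_{h\in S}\gamma_h^2\le CkL_k^\nu$.*

*(ii) If $g$ is standard normal and $A_S$, $|S|\le k$, are matrices of rank at most $k$, then $E\max_S|A_Sg|^2\le6kL_k\max_S\|A_S\|_{op}^2$.*

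*Proof.* For (i), bound the maximum by $ku+\sum_h(\gamma_h^2-u)_+$. If $u$ is a large constant times $L_k^\nu$, each summand has mean at most $Ck/N$.

For (ii), let $P_S$ project onto the row space of $A_S$. Then $|A_Sg|\le\|A_S\|_{op}|P_Sg|$ and $E\exp(|P_Sg|^2/4)\le2^{k/2}$. There are at most $e^{kL_k}$ sets $S$. Jensen's inequality gives $E\max_S|P_Sg|^2\le4kL_k+2k\log2\le6kL_k$. □

The next lemma combines projection onto linear functions, as in the theory of $K$-convexity (Maurey and Pisier, 1976), with Maurey's sampling argument (Pisier, 1981).

**Lemma 2.** *Assume (A.1). Let $c$ be a square-integrable random vector in $\mathbb R^N$, and let $B=E(cg^T)$ have rows $B_h^T$. For a set $H$, put $\Lambda_H=\sum_{h\notin H}|B_h|$.*

*(i) $\|A-XB\|_F^2\le E|f-Xc|^2$.*

*(ii) $\Lambda_\emptyset^2\le C\log(eN)E\|c\|_1^2$. If $c$ is always $k$-sparse, then $\Lambda_H^2\le CkL_k^\nu E|c_{H^c}|^2$.*

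*(iii) For every $K\ge1$, there is $T$ with $|T|\le|H|+K$ and $\|R_TA\|_F^2\le\|A-XB\|_F^2+\Lambda_H^2/K$.*

*Proof.* Since $A-XB=E\{(f-Xc)g^T\}$, part (i) is Bessel's inequality.

Put $\gamma_h=B_h^Tg/|B_h|$, or $0$ if $B_h=0$. Then $\Lambda_H=E\sum_{h\notin H}c_h\gamma_h$. The sum is at most $\|c\|_1\max_h|\gamma_h|$. For $k$-sparse $c$, it is also at most $|c_{H^c}|\max_{|S|\le k}|\gamma_S|$. The Cauchy-Schwarz inequality and Lemma 1(i) give (ii).

For (iii), take $T=H$ if $\Lambda_H=0$. Otherwise, draw $K$ indices independently from $H^c$ with probabilities $|B_h|/\Lambda_H$. Each matrix $\Lambda_Hx_hB_h^T/|B_h|$ has Frobenius norm $\Lambda_H$ and mean $\sum_{h\notin H}x_hB_h^T$. Add their average to $\sum_{h\in H}x_hB_h^T$. The result has expected squared distance at most $\|A-XB\|_F^2+\Lambda_H^2/K$ from $A$. Its columns lie in $V_T$, where $T$ consists of $H$ and the drawn indices. □

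### Proof of Theorem 1

Write $D^*=ED_k(\beta)$. We prove the two size bounds separately.

*The bound involving $\rho=\rho_{3k}>0$.* Let $c(g)$ be the least squares coefficient vector of $Ag$ on the first optimal set of size at most $k$, in a fixed ordering. The function $c$ is measurable and odd, and $|c(g)|\le\rho^{-1/2}|Ag|$. The residual $w(g)=Ag-Xc(g)$ is odd, and $E|w(g)|^2=D^*$.

We use a Gaussian linearity test of the kind studied by Khot and Moshkovitz (2013). Let $g'$ be an independent copy of $g$. For a square-integrable odd vector function $F$, define

$$\Delta F=F\Big(\frac{g+g'}{\sqrt2}\Big)-\frac{F(g)+F(g')}{\sqrt2}.$$

Let $F_j$ be the Hermite component of $F$ of degree $j$. The vectors $(g+g')/\sqrt2$ and $g$ have correlation $2^{-1/2}$, so

$$E|\Delta F|^2=\sum_{j\text{ odd}}\big(2-2^{(3-j)/2}\big)E|F_j(g)|^2.$$

The multiplier vanishes at $j=1$ and lies in $[1,2]$ for $j\ge3$. Hence

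$$E|F(g)-F_1(g)|^2\le E|\Delta F|^2\le2E|F(g)|^2. \tag{A.2}$$

The vector $\Delta c$ is $3k$-sparse, and $X\Delta c=-\Delta w$. The linear component of $c$ is $Bg$, with $B$ as in Lemma 2. Applying (A.2) to $c$ and to $w$ gives

$$E|c-Bg|^2\le E|\Delta c|^2\le\rho^{-1}E|\Delta w|^2\le2D^*/\rho. \tag{A.3}$$

Let $H=\{h:P(c_h\ne0)\ge1/2\}$. Since $c$ is $k$-sparse, $|H|\le2k$. A standard normal variable lies in $[-0.3,0.3]$ with probability below $0.24$. Thus, for $h\notin H$,

$$E(c_h-B_h^Tg)^2\ge E\{(B_h^Tg)^2;\,c_h=0\}\ge0.09\times0.26\,|B_h|^2\ge|B_h|^2/50.$$

Also $Ec_h^2=|B_h|^2+E(c_h-B_h^Tg)^2$. Summing over $h\notin H$ and using (A.3), we obtain

$$E|c_{H^c}|^2\le102D^*/\rho. \tag{A.4}$$

Lemma 2(ii) now gives $\Lambda_H^2\le CkL_kD^*/\rho$. Parts (i) and (iii) of that lemma, with $K=\lceil CkL_k/(\rho\delta)\rceil$, give the required set.

*The bound for arbitrary $\Sigma$.* Put $m=\lceil6kL_k\rceil$. Let $a_1\ge a_2\ge\cdots$ be the eigenvalues of $AA^T$, extended by zeros. We first show that

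$$\sum_{i>m}a_i\le D^*. \tag{A.5}$$

This is clear if $a_m=0$. Otherwise, let $U$ be the contraction that shrinks the first $m$ principal components of $f$ to variance $a_m$ and leaves the others unchanged. Let $P_S$ project onto $UV_S$. Then $D(\beta,S)\ge|Uf|^2-|P_SUAg|^2$. By Lemma 1(ii),

$$D^*\ge ma_m+\sum_{i>m}a_i-6kL_ka_m,$$

which proves (A.5).

Next we find a set whose error is within a constant factor of $D^*$. After rotating $g$ and appending zero columns if necessary, write $A=(A_1,A_2)$, where $A_1$ has $m$ columns and $\|A_2\|_F^2\le D^*$. Take $16m$ independent copies of $f$. They are the columns of $F=A_1G_1+A_2G_2$, where $G_1$ and $G_2$ are standard Gaussian matrices. Let $T_0$ be the union of their optimal sets, so that $|T_0|\le16mk$.

The variable $\|R_{T_0}F\|_F^2+\|A_2G_2\|_F^2$ has mean at most $32mD^*$. It is therefore at most $64mD^*$ with probability at least $1/2$. The smallest singular value of $G_1$ is at least $\sqrt{16m}-\sqrt m-u$ with probability at least $1-e^{-u^2/2}$ (Davidson and Szarek, 2001). It is thus at least $2\sqrt m$ with probability above $0.9$. On the intersection of these events,

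$$4m\|R_{T_0}A_1\|_F^2\le\|R_{T_0}A_1G_1\|_F^2\le128mD^*.$$

Hence some realization of $T_0$ has $\|R_{T_0}A\|_F^2\le33D^*$.

Finally, fix any $T$. For $|S|\le k$, the matrix $\Pi_S=R_T-R_{T\cup S}$ is an orthogonal projection of rank at most $k$. We have $|R_Tf|^2-D_k(\beta)\le\max_S|\Pi_SAg|^2$. By Lemma 1(ii),

$$\|R_TA\|_F^2-D^*\le m\max_S\|\Pi_SA\|_F^2.$$

Adding $S$ to $T$ lowers the mean error by $\|\Pi_SA\|_F^2$. So the best $S$ multiplies a positive excess over $D^*$ by at most $1-1/m$. Starting from $T_0$, at most $\lceil m\log(32/\delta)\rceil$ such steps bring the excess down to $\delta D^*$. The final set has size at most $Ck^2L_k/\delta$. □

### Proof of Theorem 2

Put $D^*=\sup_\Theta D_k$, and let $K_0$ be the size bound of Theorem 1 with $\delta/3$ in place of $\delta$.

Consider a law giving masses $\pi_i$ to finitely many $b_i\in\Theta$. The Gaussian vector $\tilde\beta=\sum_i\pi_i^{1/2}g_ib_i$ has the same second moments. By homogeneity and (a2),

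$$ED_k(\tilde\beta)\le D^*E\|\tilde\beta\|_\Theta^2\le\tau^2D^*.$$

Since $D(\cdot,T)$ is a quadratic form, Theorem 1 gives a set with $|T|\le K_0$ and $\sum_i\pi_iD(b_i,T)\le(1+\delta/3)\tau^2D^*$. There are finitely many such sets and $\Theta$ is compact. The minimax theorem therefore provides a random set $T$, of size at most $K_0$, with

$$\sup_{\beta\in\Theta}E_TD(\beta,T)\le(1+\delta/3)\tau^2D^*. \tag{A.6}$$

We now remove the expectation over $T$. Regard each $R_S$ as an operator on the range of $\Sigma$, and put $\bar R=E_TR_T$. Let $T_1,T_2,\ldots$ be independent copies of $T$, and put $U_p=T_1\cup\cdots\cup T_p$. Almost surely, all $R_{T_p}$ and $R_{U_p}$ vanish on the kernel of $\bar R$. On the range of $\bar R$, define

$$M_p=\bar R^{-1/2}R_{U_p}\bar R^{-1/2},\qquad M_p'=\bar R^{-1/2}R_{T_p}\bar R^{-1/2}.$$

Then $EM_p'=I$ and $0\preceq M_p\preceq M_p'$. For $p\ge2$, also $M_p\preceq M_{p-1}$.

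Let $v$ be a unit eigenvector of $M_p$ with eigenvalue $\lambda$. Jensen's inequality gives $v^TM_{p-1}^{p-1}v\ge(v^TM_{p-1}v)^{p-1}\ge\lambda^{p-1}$. Consequently,

$$\operatorname{tr}M_p^p\le\operatorname{tr}(M_pM_{p-1}^{p-1})\le\operatorname{tr}(M_p'M_{p-1}^{p-1}).$$

Since $M_p'$ is independent of $M_{p-1}$, induction yields $E\operatorname{tr}M_p^p\le E\operatorname{tr}M_1\le r$. Some realization therefore satisfies $R_{U_p}\preceq r^{1/p}\bar R$.

Take $p=\lceil\log(2r)/\log(1+\delta/3)\rceil$. Then $|U_p|\le pK_0$, and the error bound follows from (A.6) and $(1+\delta/3)^2\le1+\delta$. □

### Proof of Theorem 3

Let $D^*=\max\{ED_k(\beta),\varepsilon E\|\beta\|_\Sigma^2\}$, which we may assume positive. Let $c$ be the oracle's $k$-sparse coefficient vector for $f$, and put $B=E(cg^T)$. Write $T_j$ for the set after $j$ steps and $\mathcal E_j=\|R_{T_j}A\|_F^2$.

Suppose the conclusion fails. Then the algorithm runs for $K$ steps, and $\mathcal E_j>(1+\delta)D^*$ for every $j\le K$. Fix $j<K$ and write $R=R_{T_j}$.

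We have $RXc=X(c-b)$ for some $b$ supported on $T_j$, and $c-b$ is $(K+k)$-sparse. Therefore

$$\rho E|c_{T_j^c}|^2\le E|RXc|^2\le\big(\mathcal E_j^{1/2}+D^{*1/2}\big)^2\le4\mathcal E_j.$$

Lemma 2(ii) gives $\Lambda_{T_j}^2\le CkL_k^\nu\mathcal E_j/\rho$. By Lemma 2(i),

$$\frac{\mathcal E_j-D^*}2\le\mathcal E_j-(\mathcal E_jD^*)^{1/2}\le\langle RA,XB\rangle_F\le\Lambda_{T_j}\max_h|A^TRx_h|.$$

Adding an index $h$ with $Rx_h\ne0$ lowers the error by $|A^TRx_h|^2/|Rx_h|^2\ge|A^TRx_h|^2$. With $u_j=\mathcal E_j/D^*-1$ and $J=CkL_k^\nu/\rho$, it follows that

$$u_j-u_{j+1}\ge\frac{u_j^2}{J(1+u_j)}.$$

The function $F(u)=\log u-1/u$ is increasing and concave, with derivative $(1+u)/u^2$. Hence $F(u_j)-F(u_{j+1})\ge1/J$. Now $F(u_0)\le\log(1/\varepsilon)$ and $F(u_K)\ge F(\delta)\ge-2/\delta$. Thus $K\le J\{\log(1/\varepsilon)+2/\delta\}$. This contradicts the assumption on $K$ when its constant is large enough. □

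### Proof of Corollary 1

Under (a1), the posterior mean $\bar\beta=E(\beta\mid y)$ is a centered Gaussian vector that is linear in $y$. The risk of any estimator equals

$$E\|\beta-\bar\beta\|_\Sigma^2+E\|\hat\beta-\bar\beta\|_\Sigma^2.$$

For a $k$-sparse estimator, the second term is at least $ED_k(\bar\beta)$. Apply Theorem 1 to the law of $\bar\beta$, and take the $\Sigma$-projection of $\bar\beta$ onto the vectors supported on $T$. This proves (i).

For (ii), let $g$ be the standardized response and write $\Sigma^{1/2}\bar\beta=Ag$. Apply Lemma 2 with $H=\emptyset$ and $c_h=\Sigma_{hh}^{1/2}\hat\beta_h$, and project $\bar\beta$ as before.

For (iii), note that $\sup_\Theta D_k\le R$. The $\Sigma$-projection of $\hat\beta$ onto the vectors supported on $T$ has loss at most $D(\beta,T)+\|\hat\beta-\beta\|_\Sigma^2$. Least squares on $T$ has in-sample risk at most $D(\beta,T)+\sigma^2|T|/n$. Theorem 2 completes the proof. □

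### Proof of Theorem 4

Index the variables by $(i,v)$, with $i\le k$ and $v\in\{-1,1\}^d$. Let $\Sigma$ be the Gram matrix of the unit vectors

$$x_{i,v}=2^{-1/2}\big(d^{-1/2}e_i\otimes v,\ e_{i,v}\big)\in\mathbb R^{kd}\oplus\mathbb R^N.$$

Then $\Sigma\succeq I/2$. Let $g_1,\ldots,g_k$ be independent $N(0,I_d)$ vectors, and put $\beta_{i,v}=(2d)^{1/2}2^{-d}v^Tg_i$.

The vector $f=\sum\beta_{i,v}x_{i,v}$ has first component $(g_1,\ldots,g_k)$. It satisfies $|f|^2=(1+\theta)\sum_i|g_i|^2$, where $\theta=d2^{-d}$. So $f$ is isotropic in a space of dimension $kd$. With $V=E|f|^2=(1+\theta)kd$, it follows that

$$ED(\beta,T)\ge\{1-|T|/(kd)\}V.$$

An oracle can select the $k$ orthonormal vectors $x_{i,v}$ with $v=\operatorname{sign}(g_i)$. Their inner products with $f$ are $(1+\theta)\|g_i\|_1/(2d)^{1/2}$. Since $E\|g_i\|_1^2\ge2d^2/\pi$, we get $ED_k(\beta)\le(1-1/\pi)V$. The claim follows from $1.1(1-1/\pi)<3/4$. □

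### Proof of Theorem 5

The construction uses consistency checks between the lines of a tensor code, as in the theory of locally testable codes (Ben-Sasson and Sudan, 2006). Its analysis uses the unique-neighbor argument for expanders (Sipser and Spielman, 1996).

For a large integer $a$, set

$$q=2^a,\qquad s=2ta,\qquad d=\Big\lfloor\frac q{16ts^2}\Big\rfloor,\qquad m=(da)^t,$$

$$k=stq^{t-1},\qquad K=\Big\lfloor\frac m2\Big(\frac q{4t}\Big)^{t-1}\Big\rfloor.$$

Then $m\le q^t$ and $K\le q^{2t}=2^s$.

*Step 1: linear maps with few collisions.* Let $\mathcal P\cong\mathbb F_2^{da}$ be the space of polynomials of degree below $d$ over $\mathbb F_q$. Fix an irreducible polynomial $P_0$ of degree $d$. For $y\in\mathbb F_q$, define

$$\varphi_y(P)=\big((P^{2^j}\bmod P_0)(y)\big)_{j=0}^{s-1}\in\mathbb F_q^s.$$

These maps are $\mathbb F_2$-linear. They are jointly injective because $d\le q$. Theorem 3.3 of Guruswami, Umans, and Vadhan (2009), with their parameter $h=2$, states that every $\mathcal A\subset\mathcal P$ with $|\mathcal A|\le2^s$ satisfies

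$$\sum_y|\varphi_y(\mathcal A)|\ge\{q-(d-1)s\}|\mathcal A|. \tag{A.7}$$

**Lemma 3.** *Let $\varphi_y$ act componentwise on $\mathcal P^u$. Every nonempty $\mathcal A\subset\mathcal P^u$ with $|\mathcal A|\le2^s$ satisfies*

$$\operatorname{def}(\mathcal A):=\sum_y\big(|\mathcal A|-|\varphi_y(\mathcal A)|\big)\le2ds|\mathcal A|\log_2|\mathcal A|\le\frac q{8t}|\mathcal A|.$$

*Proof.* The last inequality follows from the choice of $d$. We prove the first by induction on $u$, the case $u=0$ being trivial.

Split $\mathcal A$ by its first component into classes $\mathcal A_i$ of sizes $n_1\ge n_2\ge\cdots$, with first components $P_1,P_2,\ldots$. Let $z_i$ count the $y$ for which $\varphi_y(P_i)=\varphi_y(P_j)$ for some $j<i$. Classes whose first components have different images have disjoint images. Hence

$$\operatorname{def}(\mathcal A)\le\sum_i\operatorname{def}(\mathcal A_i)+\sum_iz_in_i.$$

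We have $z_1=0$. For $j\ge2$, (A.7) gives $\sum_{i\le j}z_i\le dsj\le2ds(j-1)$. Summation by parts, together with $n_i\le|\mathcal A|/2$ for $i\ge2$, yields

$$\sum_iz_in_i\le2ds\sum_{i\ge2}n_i\le2ds\sum_in_i\log_2(|\mathcal A|/n_i).$$

Add the inductive bounds $\operatorname{def}(\mathcal A_i)\le2ds\,n_i\log_2n_i$. □

*Step 2: a real subspace with many sparse vectors.* Consider the axis-parallel lines of the grid $\mathbb F_q^t$. There are $tq^{t-1}$ of them. All tensor products below are over $\mathbb F_2$.

For a point $p=(y_1,\ldots,y_t)$, let $\varphi_p=\varphi_{y_1}\otimes\cdots\otimes\varphi_{y_t}$, acting on $\mathcal P^{\otimes t}\cong\mathbb F_2^m$. For a line $\ell$ in direction $i$, let $\psi_\ell$ be the same tensor product with the identity in position $i$. Its target space is identified with $\mathcal P^u$, where $u=(sa)^{t-1}$. For $p\in\ell$ we have $\varphi_p=\varphi_{y_i}\circ\psi_\ell$.

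A *feature* is a pair $(\ell,v)$ with $v\in\mathcal P^u$. Let $\mathcal F$ be the set of features. A *site* is a pair $(p,z)$ with $z$ in the target space of $\varphi_p$. A feature $(\ell,v)$ in direction $i$ *hits* the $q$ sites $(p,\varphi_{y_i}(v))$, $p\in\ell$.

For $c\in\mathbb R^{\mathcal F}$, let $\mu_i(c;p,z)$ be the sum of $c$ over the features in direction $i$ that hit $(p,z)$. Define

$$W=\{c\in\mathbb R^{\mathcal F}:\ \mu_1(c;p,z)=\cdots=\mu_t(c;p,z)\text{ at every site}\}.$$

For $x\in\mathcal P^{\otimes t}$, let $w_x$ be the indicator vector of the features $(\ell,\psi_\ell x)$. It lies in $W$ and has $tq^{t-1}$ nonzero entries.

The linear map $x\mapsto(\psi_\ell x)_\ell$ is injective, because it determines $(\varphi_px)_p$, which is a tensor power of an injective map. We can therefore choose $m$ of its output bits that form a bijective function of $x$. Suppose the $j$th chosen bit is bit number $i_j$ on line $\ell_j$. Define a real linear map $\Phi:\mathbb R^{\mathcal F}\to\mathbb R^m$ by

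$$(\Phi c)_j=\sum_v(-1)^{v_{i_j}}c(\ell_j,v).$$

Then $\Phi w_x$ runs over all of $\{-1,1\}^m$.

Every number in $[-1,1]$ is within $2^{-s}$ of a sum $\sum_{j=1}^s\pm2^{-j}$. Combining $s$ of the vectors $w_x$, we find for every $\xi\in\mathbb R^m$ with $|\xi|\le1$ a $k$-sparse $c\in W$ such that

$$|\xi-\Phi c|\le2^{-s}\sqrt m\le q^{-3t/2}\le\frac1{3k}, \tag{A.8}$$

provided $a$ is large.

*Step 3: small sets support few dimensions.*

**Lemma 4.** *If $T\subset\mathcal F$ and $|T|\le2^s$, then $\dim(W\cap\mathbb R^T)\le|T|(4t/q)^{t-1}$.*

*Proof.* Let $V\subset W$ be a nonzero subspace whose support $T$ has at most $2^s$ elements. Here the support consists of the coordinates that are not identically zero on $V$. We show that at least $(q/4t)^{t-1}$ coordinates in $T$ coincide as linear functionals on $V$. Passing to their common kernel lowers the dimension by one and removes all of them from the support. The lemma then follows by induction on the dimension.

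On $V$, the $t$ sums at a site define a single functional. Let $\mathcal S$ be the set of sites where this functional is nonzero. Let $T_i$ be the features of $T$ in direction $i$. Let $\Gamma_i$ be the set of sites hit by $T_i$, and $U_i$ the set of those hit exactly once. At a site of $U_i$, the site functional equals the coordinate of the feature that hits it. Hence

$$U_i\subset\mathcal S\subset\Gamma_i.$$

The features of $T_i$ make $q|T_i|$ hits in total. Applying Lemma 3 on each line gives

$$|\Gamma_i\setminus U_i|\le q|T_i|-|\Gamma_i|\le\frac{q|T_i|}{8t}.$$

It follows that $|\mathcal S|\ge|U_i|\ge q|T_i|/2$, so $\mathcal S$ is nonempty. It also follows that $|\mathcal S\setminus U_i|\le|\mathcal S|/(4t)$. Thus $U=\bigcap_iU_i$ has at least $3|\mathcal S|/4$ elements.

Now prune $U$. Whenever a feature of $T$ hits at least one but fewer than $q/(4t)$ of the remaining sites, delete those sites. Each feature triggers a deletion at most once. The number of deleted sites is therefore at most $\sum_iq|T_i|/(4t)\le|\mathcal S|/2$, and a nonempty set $U^*$ remains. In each direction, every site of $U^*$ is hit by a unique feature of $T$, and that feature hits at least $q/(4t)$ sites of $U^*$.

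Start from one site of $U^*$. Move to all sites of $U^*$ hit by its feature in direction 1. From each of these, do the same in direction 2, and continue through direction $t-1$. We reach at least $(q/4t)^{t-1}$ sites, and their points are distinct already in the first $t-1$ coordinates. Every move preserves the site functional. The features in direction $t$ at these sites lie on distinct lines, and their coordinates all equal this functional. □

In particular, for $|T|\le K$,

$$\dim\Phi(W\cap\mathbb R^T)\le m/2. \tag{A.9}$$

*Step 4: the design.* Choose a linear map $Q:\mathbb R^{\mathcal F}\to\mathbb R^K$ that vanishes on $W$ and satisfies $\ker Q\cap\mathbb R^T=W\cap\mathbb R^T$ whenever $|T|\le K$. A generic map from $\mathbb R^{\mathcal F}/W$ to $\mathbb R^K$ will do, since it is injective on each of finitely many subspaces of dimension at most $K$.

Let $T\subset\mathcal F$ with $|T|\le K$, and let $\zeta$ be a unit vector orthogonal to $\Phi(W\cap\mathbb R^T)$. The functional $c\mapsto\zeta^T\Phi c$ on $\mathbb R^T$ vanishes on $\ker Q\cap\mathbb R^T$. So there is $\omega\in\mathbb R^K$, depending linearly on $\zeta$, with

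$$\zeta^T\Phi c=\omega^TQc\qquad\text{for all }c\in\mathbb R^T. \tag{A.10}$$

There are finitely many $T$. After multiplying $Q$ by a large constant, we may assume that always $|\omega|\le0.1$.

Put $\kappa=10\sqrt K$, $M=900k^2K$, and $n=m+K+mM$. In $\mathbb R^n=\mathbb R^m\oplus\mathbb R^K\oplus\mathbb R^{mM}$, let the columns of $n^{-1/2}Z$ be

$$\theta\,(\Phi e_h,\ Qe_h,\ 0),\quad h\in\mathcal F,\qquad\text{and}\qquad M^{-1/2}(e_i,\ 0,\ \kappa e_{i,l}),\quad i\le m,\ l\le M.$$

Choose $\theta>0$ so small that the first group has operator norm at most $1/(3k)$. All columns are nonzero, since Lemma 4 shows that $W$ contains no coordinate vector. Note that $\kappa M^{-1/2}=1/(3k)$.

Let $|\beta|\le1$ and put $\xi_i=M^{-1/2}\sum_l\beta_{i,l}$. Then $|\xi|\le1$, and $n^{-1/2}Z\beta$ is within $2/(3k)$ of $(\xi,0,0)$. By (A.8), that vector is within $1/(3k)$ of a combination of $k$ columns from the first group. This proves (i).

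For $\xi\in\mathbb R^m$, define $\beta(\xi)$ by $\beta_{i,l}=M^{-1/2}\xi_i$, with zeros on $\mathcal F$. Then $|\beta(\xi)|=|\xi|$, and $n^{-1/2}Z\beta(\xi)$ is within $|\xi|/(3k)$ of $(\xi,0,0)$.

Let $T$ be any set of at most $K$ columns. Let $P$ be the projection of $\mathbb R^m$ onto the orthogonal complement of $\Phi(W\cap\mathbb R^{T\cap\mathcal F})$. By (A.9), its rank is at least $m/2$. For a unit vector $\zeta$ in its range, (A.10) shows that

$$\Big(\zeta,\ -\omega,\ -\kappa^{-1}\sum_{(i,l)\in T}\zeta_ie_{i,l}\Big)$$

is orthogonal to every column in $T$. Its squared norm is at most $1+0.01+K/\kappa^2=1.02$. Taking $\zeta$ parallel to $P\xi$ gives

$$D\{\beta(\xi),T\}^{1/2}\ge0.99\,|P\xi|-\frac{|\xi|}{3k}. \tag{A.11}$$

A unit vector $\xi$ in the range of $P$ proves (ii) for large $k$.

For (iii), take $\xi\sim N(0,I_m/m)$. Then $E|\xi|^2=1$ and $E|P\xi|^2\ge1/2$. By (A.11) and Minkowski's inequality, $\{ED(\beta,T)\}^{1/2}\ge0.7-1/(3k)$, so $ED(\beta,T)\ge0.4$ for large $k$. Part (i) and homogeneity give $ED_k(\beta)\le k^{-2}$.

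*Step 5: the sizes.* Since $q^t\le k^2$, we have $m\le k^2$ and $K\le k^4$, and so $n\le Ck^8$. The number of columns is $N=tq^{t-1}2^{da(sa)^{t-1}}+mM$. As $a\to\infty$, with constants depending only on $t$,

$$k\asymp aq^{t-1},\qquad\log k\asymp a,\qquad\log N\asymp qa^{2t-3},\qquad K\asymp q^{2t-1}a^{-t}.$$

Therefore $\log N=k^{1/(t-1)+o(1)}$ and $K\asymp k^2\log N/(\log k)^{3t-1}$. □
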